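# The Exact Price of Estimating Concept Drift Online

Claude

*Autonomous unpublished manuscript*

## Abstract

The word distribution of a document stream changes over time. It may be estimated offline, from the whole archive, or online, from earlier documents only. We determine the asymptotic minimax mean integrated squared error of both tasks, including the constant, for drifts of any Sobolev smoothness $\beta>0$. The two rates agree, and online estimation needs exactly $2\beta+2$ times as many documents. For twice differentiable drift this lowers the online error of the local likelihood method from order $n^{-2/3}$ to $n^{-4/5}$, with a constant that no estimator can improve. We give the optimal one-sided kernel and a single online estimator that attains the constant without knowing the smoothness of the drift or the sampling density. We also characterize the constant for every amount of look-ahead.

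## 1 Introduction

A news archive or a query log is written over months, and the frequencies of its words move during that period. A natural model is a curve $t\mapsto\theta_t$ of word distributions, with a document dated $t$ drawn from $\theta_t$. An archivist can estimate $\theta_t$ from documents on both sides of $t$. A running system sees only the past, and we would like to know what this restriction costs.

Zhao, Lebanon and Zhao (2009) studied this question for the local likelihood estimator with $n$ documents and bandwidth $h$. Their main result (Proposition 2) gives a variance of order $(nh)^{-1}$ and a bias of order $h^2$ offline but $h$ online. The mean integrated squared error (mise) is then of order $n^{-4/5}$ offline and $n^{-2/3}$ online. This compares two particular estimators, and it is known from regression that local polynomials remove the gap in rates. The cost of working online therefore lies in the leading constant.

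We compute that constant. For drifts with $\int\|\theta_t^{(\beta)}\|^2dt\le Q$ and noise level at most $a$, the smallest worst-case mise of any online estimator is

$$
(1+o(1))\,\big((2\beta+1)Q\big)^{\frac1{2\beta+1}}\Big(\frac{2\beta a}{\pi n}\Big)^{\frac{2\beta}{2\beta+1}} . \tag{1}
$$

This equals the offline minimax error with $n/(2\beta+2)$ documents, so the factor is six when $\beta=2$. One online estimator attains (1) for all $\beta,Q,a$ at once. The sampling density need not be known or differentiable, word probabilities may vanish, and the vocabulary may grow arbitrarily with $n$. The offline constant is that of Pinsker (1980). The online analysis builds on minimax filtering, most closely on Golubev and Pinsker (1985).

Section 2 defines the model. In Section 3 we analyze the bias and variance of a kernel estimator, find the optimal kernel, and select the kernel and bandwidth from the data. Section 4 proves a matching lower bound and derives the main result, Proposition 5, with its consequences for look-ahead and held-out log-likelihood. Section 5 discusses earlier work.

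## 2 The Drift Model and its Estimation

A drift is a continuous map $\theta$ from $[0,1]$ to the simplex $\mathbb P_V$ of distributions on $V\ge2$ words. We observe $n\ge3$ independent time-stamped documents $(\tau_i,x_i)$. The time $\tau_i$ has a continuous positive density $g$ on $[0,1]$. The lengths $|x_i|\ge1$ are identically distributed, are independent of the times, and have mean $\lambda<\infty$. Given the *design*, meaning all times and lengths, the words of $x_i$ are independent draws from $\theta_{\tau_i}$.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the $L^2$ norm, and $\Sigma(q)=\operatorname{diag}(q)-qq^\top$. For a scalar or vector function $F$ on $\mathbb R$, put

$$
\tilde F(\omega)=\int F(u)e^{-i\omega u}du,\qquad |F|_\beta^2=\frac1{2\pi}\int|\omega|^{2\beta}\|\tilde F(\omega)\|^2d\omega .
$$

**Definition 1.** *For $\beta>0$, the roughness of a function $\theta:[0,1]\to\mathbb R^V$ is*

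$$
J(\theta)=\inf\{|F|_\beta^2:\ F\in L^2(\mathbb R;\mathbb R^V),\ \theta-F\text{ is a.e. constant on }[0,1]\}.
$$

*The noise level of a drift is*

$$
A(\theta)=\int_0^1\frac{1-\|\theta_t\|^2}{\lambda g(t)}\,dt\ \le\ \Big(1-\frac1V\Big)\gamma,\qquad \gamma=\int_0^1\frac{dt}{\lambda g(t)} .
$$

*For $Q>0$ and $0<a\le(1-1/V)\gamma$, the class $\Theta(\beta,Q,a)$ consists of the drifts with $J(\theta)\le Q$ and $A(\theta)\le a$.*

For integer $\beta$ we have $J(\theta)=\int_0^1\|\theta_t^{(\beta)}\|^2dt$. To see this, continue $\theta$ by its Taylor polynomials of degree $\beta-1$ and cut off smoothly at scale $S$, which adds $O(1/S)$ to the integral. Thus no boundary conditions are imposed. The largest value of $a$ makes the constraint on $A$ vacuous.

An estimator has *look-ahead* $\delta\in[0,\infty]$ if $\hat\theta_t$ depends on the data only through the pairs $(\tau_i,x_i)$ with $\tau_i<t+\delta$.

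**Online scenario:** $\delta=0$, so only the strict past is used.

**Offline scenario:** $\delta=\infty$, so all documents are used.

The quantity of interest is

$$
R_n(\delta)=\inf_{\hat\theta}\ \sup_{\theta\in\Theta(\beta,Q,a)}\operatorname{mise}(\hat\theta),\qquad \operatorname{mise}(\hat\theta)=\mathbb E\int_0^1\|\hat\theta_t-\theta_t\|^2dt,
$$

where the infimum is over all estimators with look-ahead $\delta$. Throughout,

$$
h_n=n^{-1/(2\beta+1)},\qquad r_n=h_n^{2\beta}=(nh_n)^{-1}.
$$

The letters $C,c$ denote positive constants that do not depend on $n$.

## 3 Kernel Smoothing and Concept Drift

A kernel is any real $K\in L^2(\mathbb R)$, possibly taking negative values, and $K_h(u)=h^{-1}K(u/h)$. For $d\in[0,\infty]$ let $\mathcal K_d$ be the space of kernels vanishing on $(-\infty,-d)$. Define

$$
B(K)=\operatorname*{ess\,sup}_{\omega}\frac{|1-\tilde K(\omega)|}{|\omega|^\beta},\qquad
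C_d(Q,a)=\inf_{K\in\mathcal K_d}\big\{Q\,B(K)^2+a\|K\|_2^2\big\}. \tag{2}
$$

Note that $B(K_h)=h^\beta B(K)$ and $\|K_h\|_2^2=\|K\|_2^2/h$. A compactly supported $K$ has $B(K)<\infty$ exactly when

$$
\int K(u)\,du=1,\qquad \int u^jK(u)\,du=0\quad\text{for all integers }1\le j<\beta . \tag{3}
$$

A nonnegative one-sided kernel violates (3) when $\beta>1$. This is the source of the rate $n^{-2/3}$.

### 3.1 A Binned Kernel Estimator

We normalize the word counts within short bins before smoothing. This removes the bias term involving $g'/g$ that appears for the local likelihood estimator.

Let $b=1/\lfloor n/\log^2n\rfloor$ and $I_j=[(j-1)b,jb)$. Let $N_j$ be the number of words dated in $I_j$ and $Y_j$ the vector of their relative frequencies, with $Y_j=0$ if $N_j=0$. Put $Y_0=0$. For $s\in I_j$ write $Y(s)=Y_j$ and $Z(s)=Y_{j-1}$, so that $Z(s)$ uses only documents dated before $s$.

Let $K$ be supported in $[-R,R]$ with $R\ge1$, and let $\rho(t)=\min(t,1-t)$. We define

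$$
\hat\theta^{K,h}_t=\int_0^1K_{h(t)}(t-s)\,Z(s)\,ds\quad\text{if }\rho(t)\ge b, \tag{4}
$$

and $\hat\theta^{K,h}_t=0$ otherwise. In the *interior* $\rho(t)\ge Rh$ we take $h(t)=h$. In the *boundary zone* $b\le\rho(t)<Rh$ we take $h(t)$ to be the largest integer power of two not exceeding $\rho(t)/(R\log n)$.

The window always lies in $[0,1]$, and $h(t)\le h$. Hence the estimator has look-ahead $dh$ when $K\in\mathcal K_d$. Projecting it onto $\mathbb P_V$ can only reduce its error.

### 3.2 Bias-Variance Analysis of $\hat\theta^{K,h}$

**Proposition 1.** *Fix $\beta,Q>0$, $c_0>1$, and a compactly supported $K$ with $B(K)<\infty$. For every orthogonal projection $\Pi$ of $\mathbb R^V$,*

$$
\mathbb E\int_0^1\|\Pi(\hat\theta^{K,h}_t-\theta_t)\|^2dt\le h^{2\beta}B(K)^2J(\Pi\theta)+\frac{\|K\|_2^2}{nh}\int_0^1\frac{\operatorname{tr}\Pi\Sigma(\theta_t)}{\lambda g(t)}\,dt+o(r_n). \tag{5}
$$

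*The remainder is uniform over $V$, $\Pi$, drifts with $J(\theta)\le Q$, and $h\in[h_n/c_0,c_0h_n]$. For $\Pi=I$ the last integral is $A(\theta)$.*

*Proof.* We bound the binning error, the variance and the bias in turn.

*Binning error.* Let $\alpha=\min(\beta,1)$. We first show that

$$
\int_0^{1-u}\|\theta_{t+u}-\theta_t\|^2dt\le Cu^{2\alpha},\qquad 0<u<1. \tag{6}
$$

Take $F$ as in Definition 1 with $|F|^2_\beta\le2Q$, and let $F_1$ be its part with frequencies $|\omega|>1$. Plancherel's identity gives $\|F_1\|_2^2\le2Q$ and $\|F_1(\cdot+u)-F_1\|_2^2\le8Qu^{2\alpha}$. The remainder $F_0=\theta-F_1$ is smooth, and in $L^2[0,1]$ it satisfies $\|F_0\|_2\le1+\sqrt{2Q}$ and $\|F_0^{(\lceil\beta\rceil)}\|_2^2\le2Q$. The interpolation inequality $\|f'\|_2^2\le C(\|f\|_2^2+\|f^{(\lceil\beta\rceil)}\|_2^2)$ on $[0,1]$, summed over coordinates, bounds $\|F_0'\|_2$. This proves (6).

Let $G_j=\int_{I_j}g$, and let a bar denote expectation given the design. Given the lengths and the bin of each document, the times in $I_j$ have density $g/G_j\le C/b$. If $N_j>0$, then $\bar Y_j$ averages the corresponding $\theta_{\tau_i}$ with weights $|x_i|/N_j$. By Jensen's inequality,

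$$
\mathbb E\|\bar Y_j-\theta_s\|^2\le e^{-nG_j}+\frac Cb\int_{I_j}\|\theta_\tau-\theta_s\|^2d\tau .
$$

Integrate over $s\in I_j$ or $s\in I_{j+1}$ and sum over $j$. Using (6) and $nG_j\ge c\log^2n$, we obtain

$$
\mathbb E\int_0^1\|\bar Y-\theta\|^2+\mathbb E\int_0^1\|\bar Z-\theta\|^2\le\epsilon_n^2:=C(b^{2\alpha}+b)=o(r_n/\log n). \tag{7}
$$

*Variance.* The same conditioning gives

$$
v_j:=\mathbb E\|\Pi(Y_j-\bar Y_j)\|^2=\mathbb E[N_j^{-1};N_j>0]\ \frac1{G_j}\int_{I_j}\operatorname{tr}\Pi\Sigma(\theta_t)\,g(t)\,dt .
$$

By the law of large numbers and bounded convergence, $\mathbb E[k/(|x_1|+\dots+|x_k|)]\to1/\lambda$. Bin $j$ holds fewer than $(1-\varepsilon)nG_j$ documents with probability at most $e^{-\varepsilon^2nG_j/2}$. Hence $\mathbb E[N_j^{-1};N_j>0]\le(1+o(1))/(n\lambda G_j)$ uniformly in $j$. Since $g$ is uniformly continuous,

$$
v_j\le\frac{1+o(1)}{nb^2}\int_{I_j}\frac{\operatorname{tr}\Pi\Sigma(\theta_t)}{\lambda g(t)}\,dt\le\frac C{nb}. \tag{8}
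$$

The $Y_j$ are independent given the design. The expected conditional variance of $\Pi\hat\theta_t^{K,h}$ is therefore

$$
\sum_jv_j\Big(\int_{I_{j+1}}K_{h(t)}(t-s)\,ds\Big)^2\le b\sum_jv_j\int_{I_{j+1}}K_{h(t)}^2(t-s)\,ds .
$$

Its integral over the interior is at most $b^2h^{-1}\|K\|_2^2\sum_jv_j$. By (8), this is at most the second term of (5) plus $o(r_n)$. In the boundary zone the variance is at most $C/(nh(t))\le C\log n/(n\rho(t))$, which integrates to $O(\log^2n/n)$.

*Bias.* Let $F$ be any function admissible in the definition of $J(\Pi\theta)$ with $|F|_\beta^2\le2Q$. Since $\int K=1$, the conditional bias at $t$ is

$$
(K_{h(t)}*F-F)(t)+\big(K_{h(t)}*[\Pi(\bar Z-\theta)1_{[0,1]}]\big)(t).
$$

For every bandwidth $h'$, Plancherel's identity gives $\|K_{h'}*F-F\|_2^2\le h'^{2\beta}B(K)^2|F|_\beta^2$. Apply this with $h'=h$ in the interior, and sum it over the powers of two $h'\le h/\log n$ in the boundary zone. The first term then has squared norm at most $h^{2\beta}B(K)^2|F|_\beta^2+o(r_n)$.

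Only $O(\log n)$ bandwidths occur. By Young's inequality and (7), the second term has expected squared norm $O(\epsilon_n^2\log n)=o(r_n)$. The set $\rho(t)<b$ contributes at most $2b$ to the error. Minkowski's inequality and the infimum over $F$ complete the proof. $\square$

### 3.3 Optimal Kernels

With $h=h_n$, the bound (5) leads to the minimization problem (2). We now solve it in the online and offline scenarios. Define

$$
\kappa(u)=\frac{2\beta}{\pi u}\int_0^u\frac{\sin v}{v}\,dv\cdot1_{\{u>0\}},\qquad
K^\star=\sum_{j\ge1}\frac{(-1)^{j-1}}{j!}\,\kappa^{*j}, \tag{9}
$$

where $\kappa^{*j}$ is the $j$-fold convolution. We have $|\kappa^{*j}(u)|\le(2\beta/\pi)^ju^{j-1}/(j-1)!$. The series therefore converges locally uniformly, $K^\star(0+)=2\beta/\pi$, and the Laplace transform may be taken term by term.

**Proposition 2.** *Every $K\in\mathcal K_0$ with $B(K)<\infty$ satisfies*

$$
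B(K)^{1/\beta}\|K\|_2^2\ \ge\ \nu_0:=\frac{4\beta^2}{\pi(2\beta+1)}, \tag{10}
$$

*with equality exactly for the kernels $K^\star_h$, $h>0$. Over $\mathcal K_\infty$ the sharp bound is $\nu_\infty=\nu_0/(2\beta+2)$. Consequently*

$$
C_0(Q,a)=\big((2\beta+1)Q\big)^{\frac1{2\beta+1}}\Big(\frac{2\beta a}{\pi}\Big)^{\frac{2\beta}{2\beta+1}},\qquad C_\infty(Q,a)=C_0\Big(Q,\frac a{2\beta+2}\Big). \tag{11}
$$

*Proof.* We use three facts about the Hardy space $H^2$ of the right half-plane (Duren, 1970, Chapters 2, 3 and 11):

- The Laplace transform maps $L^2(0,\infty)$ onto $H^2$, and its boundary values are the Fourier transform.
- Every $k\in H^2$ is the Poisson integral of its boundary values.
- The function $\log|1-k|$ is at most the Poisson integral of its boundary values, since $1-k$ corresponds conformally to an $H^2$ function on the disc.

Let $k$ be the Laplace transform of $K\in\mathcal K_0$. For real $s\to\infty$ we have $sk(s)^2\to0$. This is clear for bounded $K$, and it extends by density because $sk(s)^2\le\|K\|_2^2/2$.

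With $\eta(y)=y-1-\log y\ge0$, we have almost everywhere

$$
|\tilde K|^2=\eta(|1-\tilde K|^2)+2\log|1-\tilde K|+2\operatorname{Re}\tilde K .
$$

Integrate this identity against $s^2/(2\pi(s^2+\omega^2))$, which is $s/2$ times the Poisson kernel at $s$. The last two terms contribute at least

$$
s\big(\log|1-k(s)|+k(s)\big)=O(sk(s)^2)\to0 .
$$

Monotone convergence as $s\to\infty$ yields

$$
\|K\|_2^2\ge\frac1{2\pi}\int\eta(|1-\tilde K(\omega)|^2)\,d\omega . \tag{12}
$$

Both sides of (10) are scale invariant, and $B(K)>0$ because $\tilde K\in L^2$. We may thus assume $B(K)=1$. Since $\eta$ decreases on $(0,1]$,

$$
\|K\|_2^2\ge\frac1\pi\int_0^1(\omega^{2\beta}-1-2\beta\log\omega)\,d\omega=\nu_0 .
$$

Next we show that equality is attained. Integration by parts gives

$$
\kappa(u)=\frac{2\beta}\pi\int_0^1\log(1/\omega)\cos(\omega u)\,d\omega,\qquad u>0.
$$

Hence $\kappa\in L^2$ and $\operatorname{Re}\tilde\kappa(\omega)=\beta\log_+(1/|\omega|)$. The Laplace transform $\Lambda$ of $\kappa$ thus has $\operatorname{Re}\Lambda\ge0$. The Laplace transform of $K^\star$ is $k=1-e^{-\Lambda}$, and $|k|\le|\Lambda|$. Therefore $K^\star\in\mathcal K_0$, and

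$$
|1-\tilde K^\star(\omega)|=\min(1,|\omega|^\beta).
$$

Moreover, $\log|1-k|=-\operatorname{Re}\Lambda$ equals the Poisson integral of its boundary values, so (12) is an equality. This gives $B(K^\star)=1$ and $\|K^\star\|_2^2=\nu_0$. Uniqueness follows from strict convexity of $\|K\|_2^2$ on the convex set $\{K\in\mathcal K_0:B(K)\le1\}$.

In the offline case, $B(K)=1$ implies $|\tilde K|\ge(1-|\omega|^\beta)_+$. Equality holds for Pinsker's kernel $\tilde K=(1-|\omega|^\beta)_+$, and so

$$
\nu_\infty=\frac1\pi\int_0^1(1-\omega^\beta)^2d\omega=\frac{2\beta^2}{\pi(\beta+1)(2\beta+1)} .
$$

For $d\in\{0,\infty\}$ the space $\mathcal K_d$ is scale invariant. Hence $C_d=\min_{h>0}(Qh^{2\beta}+a\nu_d/h)$, which gives (11). $\square$

The function $|1-\tilde K^\star|^2$ is not analytic, so no kernel of bounded support attains equality in (10). For example, when $\beta=2$ we have $\nu_0\approx1.019$. The one-sided local linear kernel $6(1-u)(1-2u)$ on $[0,1]$ has $\|K\|_2^2=24/5$ and $B(K)\ge1/20$, so its product is at least $1.073$.

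Bounded supports do come arbitrarily close to the optimum, and this is all that Proposition 1 requires.

**Lemma 1.** *Let $K\in\mathcal K_d$ have $B(K)<\infty$, and let $\varepsilon>0$. There is a compactly supported $K'\in\mathcal K_d$ with $B(K')\le B(K)+\varepsilon$ and $\|K'-K\|_2\le\varepsilon$. If $d=0$, we may take $K'$ to be a rescaling of a polynomial on $[0,1]$ with rational coefficients.*

*Proof.* For $L\in L^1\cap L^2$ write $K\oplus L=K+L-K*L$, so that $1-\widetilde{K\oplus L}=(1-\tilde K)(1-\tilde L)$. If $L\in\mathcal K_0$, then $K\oplus L\in\mathcal K_d$. Also $K\oplus L_S\to K$ in $L^2$ as $S\to\infty$, by the Riemann–Lebesgue lemma and dominated convergence.

First take $L(u)=e^{-u}1_{\{u>0\}}$ and fix $T$ so large that $K^{(1)}=K\oplus L_T$ is within $\varepsilon/2$ of $K$. Then

$$
|1-\tilde K^{(1)}(\omega)|\le B(K)|\omega|^\beta\min(1,T|\omega|).
$$

Let $\chi\in C_c^\infty$ be the characteristic function of a symmetric random variable $X$ with a Schwartz density. Let $P$ be a polynomial on $[0,1]$ satisfying (3), so that $|1-\tilde P(\omega)|\le C\min(1,|\omega|)^\beta$. Put

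$$
K'=\big(K^{(1)}\chi(\cdot/S)\big)\oplus P_S .
$$

This kernel is compactly supported, lies in $\mathcal K_d$, and tends to $K^{(1)}$ in $L^2$ as $S\to\infty$. Furthermore,

$$
1-\tilde K'(\omega)=\mathbb E\big[1-\tilde K^{(1)}(\omega-X/S)\big]\,\big(1-\tilde P(S\omega)\big).
$$

For $|\omega|\le\zeta$, its modulus is at most

$$
C(|\omega|+1/S)^{\beta+1}\min(1,S|\omega|)^\beta\le2^\beta C(\zeta+1/S)|\omega|^\beta ,
$$

with $C$ independent of $\zeta$ and $S$. For $|\omega|>\zeta$, it is at most

$$
B(K)|\omega|^\beta\ \mathbb E\Big(1+\frac{|X|}{S\zeta}\Big)^\beta\Big(1+\sup_{|v|>S\zeta}|\tilde P(v)|\Big).
$$

Choosing $\zeta$ small and then $S$ large proves the first claim.

For $d=0$, rescale $K'$ to $[0,1]$ and expand it in the shifted Legendre polynomials $p_j$. Condition (3) says that the coefficients with $j<\beta$ equal the integers $(2j+1)p_j(0)$. Truncate the expansion and round the other coefficients to rationals. The change $D$ is arbitrarily small in $L^2$, and its moments of order below $\beta$ vanish. Thus

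$$
|\tilde D(\omega)|\le\|D\|_2\min(1,|\omega|^{\lceil\beta\rceil})\le\|D\|_2|\omega|^\beta ,
$$

and $B$ changes by at most $\|D\|_2$. $\square$

### 3.4 Kernel and Bandwidth Selection

The optimal kernel depends on $\beta$, and its bandwidth also depends on $Q$ and $a$. Cross validation over the whole dataset would use future documents, so we weight the candidates by their past performance instead.

Enumerate the polynomials on $[0,1]$ with rational coefficients as $P^{(1)},P^{(2)},\dots$. For $e=(k,l)\in\{1,\dots,n\}^2$, let $\hat\theta^e$ be the estimator (4) with kernel $P^{(k)}$, $R=1$ and bandwidth $l/n$, projected onto $\mathbb P_V$. Put $\ell_j(f)=b^{-1}\int_{I_j}\|f_t-Y_j\|^2dt$, and for $t\in I_j$ define

$$
\hat\theta^{\rm ad}_t=\frac{\sum_ew_{j,e}\,\hat\theta^e_t}{\sum_ew_{j,e}},\qquad w_{j,e}=\exp\Big(-\frac14\sum_{i<j}\ell_i(\hat\theta^e)\Big). \tag{13}
$$

On $I_j$, all these estimators are functions of $Y_1,\dots,Y_{j-1}$, so they are online. They do not use $\beta$, $Q$, $a$, $g$ or the length distribution.

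**Proposition 3.** *For all $\beta,Q,a$, and uniformly in $V$,*

$$
\sup_{\theta\in\Theta(\beta,Q,a)}\operatorname{mise}(\hat\theta^{\rm ad})\le\big(C_0(Q,a)+o(1)\big)r_n .
$$

*Proof.* In a Hilbert space, the function $f\mapsto\exp(-\|f-y\|^2/4)$ is concave on the ball $\|f-y\|^2\le2$. Since $\ell_j(\hat\theta^e)\le2$, Jensen's inequality gives

$$
\sum_ew_{j+1,e}\le\exp\big(-\ell_j(\hat\theta^{\rm ad})/4\big)\sum_ew_{j,e}.
$$

Multiplying over $j$ and taking logarithms, we get for every $e$

$$
\int_0^1\|\hat\theta^{\rm ad}-Y\|^2\le\int_0^1\|\hat\theta^e-Y\|^2+8b\log n .
$$

Expanding both squares around $\theta$ gives

$$
\operatorname{mise}(\hat\theta^{\rm ad})\le\operatorname{mise}(\hat\theta^e)+8b\log n+2\,\mathbb E\int_0^1\langle\hat\theta^{\rm ad}-\hat\theta^e,Y-\theta\rangle .
$$

Given the design, $Y_j$ is independent of the earlier bins. We may therefore replace $Y$ by $\bar Y$ in the last term. By (7), that term is at most $2\epsilon_n\big(\operatorname{mise}(\hat\theta^{\rm ad})^{1/2}+\operatorname{mise}(\hat\theta^e)^{1/2}\big)$. Completing the squares yields

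$$
\operatorname{mise}(\hat\theta^{\rm ad})^{1/2}\le\operatorname{mise}(\hat\theta^e)^{1/2}+2\epsilon_n+(8b\log n)^{1/2}.
$$

The last two terms are $o(r_n^{1/2})$.

Fix $k$ and $c>0$, and take $l=\lceil cnh_n\rceil$. Proposition 1 bounds the worst-case mise of this candidate by

$$
\big(QB(P^{(k)}_c)^2+a\|P^{(k)}_c\|_2^2+o(1)\big)r_n .
$$

By Lemma 1, the infimum of the constant over $k$ and $c$ is $C_0(Q,a)$. $\square$

## 4 The Minimax MISE

### 4.1 A Lower Bound for All Estimators

We show that no estimator improves on the best kernel. The first step converts the minimization (2) into a pair of test functions. The function $\psi$ will generate a random drift, and $p$ will give a direction in which that drift is hard to estimate.

**Lemma 2.** *Let $Q,a,\varepsilon>0$ and $d\in[0,\infty]$. There are $m\ge1$ and $\psi,p\in C_c^\infty(\mathbb R;\mathbb R^m)$ such that, with $\varphi(u)=\int\langle\psi(u-s),p(s)\rangle\,ds$,*

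$$
a|\psi|_\beta^2<Q,\qquad a\Big(2\varphi(0)-\|p\|_2^2-\int_{-\infty}^d\varphi^2\Big)>C_d(Q,a)-\varepsilon . \tag{14}
$$

*Proof.* Let $\mathcal S$ be the set of functions $S=\|\tilde\psi\|^2$, where $\psi\in C_c^\infty(\mathbb R;\mathbb R^m)$ for some $m$ and $a|\psi|_\beta^2<Q$. Concatenating scaled vectors shows that $\mathcal S$ is convex. Put

$$
W(K,S)=\frac a{2\pi}\int|1-\tilde K|^2S+a\|K\|_2^2=a\|\psi-K*\psi\|_2^2+a\|K\|_2^2 .
$$

We claim that $\sup_SW(K,S)=QB(K)^2+a\|K\|_2^2$. The inequality $\le$ is immediate. For the converse, suppose that $\|\psi-K*\psi\|_2\le c|\psi|_\beta$ for all real $\psi\in C_c^\infty$. By density, the same holds for real Schwartz functions. Then $\int(c^2|\omega|^{2\beta}-|1-\tilde K|^2)y^2\ge0$ for every real even $y\in C_c^\infty$. The factor in parentheses is even, so $B(K)\le c$. This proves the claim.

The minimax theorem of Fan (1953) permits exchanging $\min$ and $\sup$ for a real function that is convex and lower semicontinuous on a compact convex set in its first argument, and concave on a convex set in its second. Apply it to $W$ on the weakly compact ball $\{K\in\mathcal K_d:a\|K\|_2^2\le C_d\}$. We obtain $S=\|\tilde\psi\|^2\in\mathcal S$ with $W(K,S)>C_d-\varepsilon$ on this ball. The inequality is trivial outside the ball, so it holds on all of $\mathcal K_d$.

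Let $T:L^2(\mathbb R;\mathbb R^m)\to L^2(-\infty,d)$ be the bounded operator sending $p$ to the restriction of $\varphi$. Write $\check\psi(s)=\psi(-s)$ and take

$$
p=(I+T^*T)^{-1}\check\psi,\qquad K(u)=(Tp)(-u)\,1_{\{u>-d\}} .
$$

Then $(K*\psi)(-s)=(T^*Tp)(s)$, so $\|\psi-K*\psi\|_2=\|p\|_2$. Consequently

$$
W(K,S)/a=\|p\|_2^2+\|Tp\|_2^2=\langle\check\psi,p\rangle=\varphi(0).
$$

This number also equals $2\varphi(0)-\|p\|_2^2-\|Tp\|_2^2$, which gives (14). The expression is continuous in $p\in L^2$, so we may replace $p$ by a nearby element of $C_c^\infty$. $\square$

Now fix $V$ and a distribution $q$ with positive entries. Let $e_1,\dots,e_{V-1}$ be orthonormal eigenvectors of $\Sigma(q)$ with eigenvalues $\sigma_k^2>0$. They span the vectors whose entries sum to zero. The identity $\Sigma(q)\operatorname{diag}(q)^{-1}\Sigma(q)=\Sigma(q)$ shows that such a vector $y$ satisfies

$$
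\|y\|_q^2:=\sum_w\frac{y_w^2}{q_w}=\sum_k\frac{\langle y,e_k\rangle^2}{\sigma_k^2}. \tag{15}
$$

Let $\Theta_n(q)$ be the set of drifts with $J(\theta)\le Q$ and $\sup_t\|\theta_t-q\|\le1/\log n$.

**Proposition 4.** *Let $d\in[0,\infty]$, let $u_k\ge0$, and let $Q_k>0$ satisfy $\sum_kQ_k=Q$. Every sequence of estimators with look-ahead $dh_n$ satisfies*

$$
\liminf_{n\to\infty}\ r_n^{-1}\sup_{\theta\in\Theta_n(q)}\mathbb E\int_0^1\sum_ku_k\langle\hat\theta_t-\theta_t,e_k\rangle^2dt\ \ge\ \sum_ku_k\,C_d(Q_k,\gamma\sigma_k^2).
$$

*Proof.* We construct a prior, show that it concentrates on $\Theta_n(q)$, and bound its Bayes risk by the van Trees argument.

*The prior.* Apply Lemma 2 to each pair $(Q_k,\gamma\sigma_k^2)$ to obtain $\psi_k,p_k,\varphi_k$. Padding with zeros makes $m$ common to all $k$. Choose $v>1$ such that $v\gamma\sum_k\sigma_k^2|\psi_k|_\beta^2<Q$.

Choose a smooth, symmetric, compactly supported density with variance at most $v$ and Fisher information at most one. To obtain it, multiply a centered Gaussian density with variance in $(1,v)$ by the square of a sufficiently wide smooth cutoff, and normalize.

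Write $h=h_n$, $\Delta=1/\log n$, $\mu(t)=(\lambda g(t))^{-1/2}$ and $t_j=j\Delta h$, where $j$ ranges over the integers with $t_j\in[0,1]$. Let all coordinates of the vectors $\xi_{kj}\in\mathbb R^m$ be independent with the chosen density. Set

$$
\theta_t=q+\sum_kf_k(t)e_k,\qquad f_k(t)=\sigma_kh^\beta\sqrt\Delta\sum_j\mu(t_j)\,\langle\psi_k(t/h-j\Delta),\xi_{kj}\rangle .
$$

At each $t$, only $O(1/\Delta)$ terms are nonzero. Hence $\sup_t\|\theta_t-q\|\le Ch^\beta\Delta^{-1/2}=o(1/\log n)$, and $\theta$ is a drift for large $n$.

*Concentration.* We have $J(\theta)\le\sum_k|f_k|_\beta^2=\xi^\top\Gamma\xi$ for a positive semidefinite matrix $\Gamma$. Its trace is

$$
\operatorname{tr}\Gamma=\sum_k\sigma_k^2|\psi_k|_\beta^2\sum_jh\Delta\,\mu(t_j)^2\ \longrightarrow\ \gamma\sum_k\sigma_k^2|\psi_k|_\beta^2 .
$$

Thus $\limsup\mathbb E\,\xi^\top\Gamma\xi<Q$. Write $f_k(t)=h^\beta F_k(t/h)$. The Cauchy–Schwarz inequality, applied to the $O(1/\Delta)$ nonzero terms at each point, gives

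$$
|f_k|_\beta^2=h|F_k|_\beta^2\le h\big(\|F_k\|_2^2+\|F_k^{(\lceil\beta\rceil)}\|_2^2\big)\le Ch\sum_j\|\xi_{kj}\|^2 .
$$

It follows that $\|\Gamma\|_{\rm op}\le Ch$ and $\operatorname{tr}\Gamma^2\le Ch$.

For independent centered coordinates with a fixed bound, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that

$$
\Pr\big(|\xi^\top\Gamma\xi-\mathbb E\,\xi^\top\Gamma\xi|>y\big)\le2\exp\Big(-c\min\Big\{\frac{y^2}{\operatorname{tr}\Gamma^2},\frac y{\|\Gamma\|_{\rm op}}\Big\}\Big).
$$

Hence $\Pr(\theta\notin\Theta_n(q))\le2e^{-c/h}=o(r_n)$. Clipping each $\langle\hat\theta_t,e_k\rangle$ to $[-1,1]$ does not increase the loss and makes it bounded. The supremum in the statement is therefore at least the Bayes risk minus $o(r_n)$.

*The Bayes risk.* Fix $t\in(0,1)$ and $k$. Let $z$ be the direction in the space of $\xi$ with blocks

$$
z_{kj}=\sigma_k\mu(t)h^\beta\sqrt\Delta\;p_k(j\Delta-t/h),
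$$

and with zero blocks for the other values of $k$. Write $\omega_n=\sigma_k^2\mu(t)^2r_n$. Convergence of Riemann sums gives

$$
\|z\|^2=\omega_n(\|p_k\|_2^2+o(1)),\qquad \partial_z\theta_{t+hu}=\omega_n(\varphi_k(u)+o(1))\,e_k . \tag{16}
$$

The second relation is uniform in $u$, and its left side vanishes for $u$ outside a fixed bounded set.

Reveal to the estimator the whole design and the words dated before $t+dh$. Let $U$ be the derivative in direction $z$ of the logarithm of the joint density of $\xi$ and these data. It is the sum of the prior score and the likelihood score, which are uncorrelated. Therefore

$$
\mathbb EU^2\le\|z\|^2+n\lambda\int_0^{\min(1,t+dh)}g(\tau)\,\mathbb E\sum_w\frac{[\partial_z\theta_\tau]_w^2}{[\theta_\tau]_w}\,d\tau
=\omega_n\Big(\|p_k\|_2^2+\int_{-\infty}^d\varphi_k^2+o(1)\Big).
$$

The equality uses (15), (16), the uniform convergence $\theta\to q$, and the identity $nh\lambda g(t)\omega_n=\sigma_k^2$.

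Let $D=\langle\hat\theta_t-\theta_t,e_k\rangle$. Integration by parts in $\xi$ gives $\mathbb E[DU]=\partial_zf_k(t)=\omega_n(\varphi_k(0)+o(1))$. Hence

$$
\mathbb ED^2\ge2\,\mathbb E[DU]-\mathbb EU^2\ge\omega_n\Big(2\varphi_k(0)-\|p_k\|_2^2-\int_{-\infty}^d\varphi_k^2-o(1)\Big).
$$

Since $\int_0^1\mu^2=\gamma$, Fatou's lemma and (14) give

$$
\liminf_{n\to\infty} r_n^{-1}\int_0^1\mathbb ED^2\,dt\ge C_d(Q_k,\gamma\sigma_k^2)-\varepsilon .
$$

Sum over $k$ with weights $u_k$, and let $\varepsilon\to0$. $\square$

### 4.2 The MISE and its Dependence on the Look-Ahead

**Proposition 5 (main result).** *Fix $\beta,Q,a>0$. Let the vocabulary size $V=V_n$ be arbitrary subject to $a\le(1-1/V_n)\gamma$. For every $d\in[0,\infty]$,*

$$
\lim_{n\to\infty}n^{\frac{2\beta}{2\beta+1}}\,R_n\big(d\,n^{-\frac1{2\beta+1}}\big)=C_d(Q,a).
$$

*In particular, the online minimax error is (1). It is attained by the estimator (13) simultaneously for all $\beta,Q,a,g$ and length distributions. Moreover,*

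$$
\frac{R_n(0)}{R_n(\infty)}\to(2\beta+2)^{\frac{2\beta}{2\beta+1}},\qquad \frac{R_{\lceil(2\beta+2)n\rceil}(0)}{R_n(\infty)}\to1 .
$$

*Proof.* The upper bound follows from Lemma 1 and Proposition 1 with $\Pi=I$ and $h=h_n$.

For the lower bound, restrict attention to drifts supported on the first $\min_nV_n$ words, so that $V$ is fixed. Given $0<a'<a$, choose $q$ with positive entries and $\gamma(1-\|q\|^2)=a'$. Then $\Theta_n(q)\subset\Theta(\beta,Q,a)$ for large $n$, and $\gamma\sum_k\sigma_k^2=a'$.

Apply Proposition 4 with $u_k=1$ and $Q_k=Q\gamma\sigma_k^2/a'$. By (2), $C_d$ is homogeneous of degree one in $(Q,a)$. The resulting bound is thus

$$
\sum_kC_d(Q_k,\gamma\sigma_k^2)=C_d(Q,a')\ge\frac{a'}a\,C_d(Q,a).
$$

Let $a'\to a$. The remaining claims follow from Propositions 2 and 3. $\square$

For $\beta=2$ the online error is $6^{4/5}\approx4.19$ times the offline error. The ratio does not depend on the vocabulary, the sampling density, the document lengths or the roughness bound. The next result says how long a system must wait to recover the difference.

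**Corollary 1.** *For $0<d<\infty$ we have $C_\infty<C_d<C_0$. For any sequence $\delta_n\ge0$,*

$$
\frac{R_n(\delta_n)}{R_n(0)}\to1\iff\frac{\delta_n}{h_n}\to0,\qquad\quad \frac{R_n(\delta_n)}{R_n(\infty)}\to1\iff\frac{\delta_n}{h_n}\to\infty .
$$

*Proof.* The objective in (2) is coercive, strictly convex where finite, and weakly lower semicontinuous. It thus has a unique minimizer on each closed subspace $\mathcal K_d$. The minimizer for $d=\infty$ is nonzero and band-limited, hence analytic, and cannot vanish on a half-line. So $C_d>C_\infty$ for finite $d$.

Let $K$ be the minimizer for $d=0$. By (9), it is positive on some interval $(0,\zeta)$, and we may take $\zeta\le d$. Put $L(u)=-\operatorname{sgn}(u)1_{\{|u|<\zeta\}}$, so that $K\oplus\varepsilon L\in\mathcal K_d$. The transform $\tilde L$ is bounded and purely imaginary. Hence $B(K\oplus\varepsilon L)\le(1+O(\varepsilon^2))B(K)$ and $\langle K,K*L\rangle=0$. It follows that

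$$
\|K\oplus\varepsilon L\|_2^2=\|K\|_2^2+2\varepsilon\langle K,L\rangle+O(\varepsilon^2).
$$

Since $\langle K,L\rangle<0$, a small $\varepsilon>0$ shows that $C_d<C_0$.

As $d\to0$, every weak limit point of the minimizers lies in $\mathcal K_0$, so $C_d\to C_0$. Lemma 1 gives $C_d\to C_\infty$ as $d\to\infty$. The two equivalences now follow from Proposition 5 and the monotonicity of $R_n(\delta)$ in $\delta$. $\square$

### 4.3 Held-Out Log-Likelihood

Language models are usually compared by held-out log-likelihood, whose expected per-word deficit at time $t$ is $\operatorname{KL}(\theta_t\,\|\,\hat\theta_t)$. Near a fixed distribution $q$ with positive entries, the factor $2\beta+2$ applies to this loss too.

**Corollary 2.** *For $d\in\{0,\infty\}$, with the infimum over $\mathbb P_V$-valued estimators with look-ahead $dh_n$,*

$$
\inf_{\hat\theta}\sup_{\theta\in\Theta_n(q)}\mathbb E\int_0^1\operatorname{KL}(\theta_t\,\|\,\hat\theta_t)\,dt=\Big(\tfrac12+o(1)\Big)\,C_d\Big(Q,\ \gamma\sum_k\sigma_k^{-1/\beta}\Big)\,r_n .
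$$

*Proof.* Let $\mathbb B_n=\{y\in\mathbb P_V:\|y-q\|\le1/\log n\}$, and let $y^\circ$ denote the projection of $y$ onto $\mathbb B_n$ in the norm $\|\cdot\|_q$. Taylor's formula gives $\operatorname{KL}(\theta\|y)=(\frac12+o(1))\|y-\theta\|_q^2$, uniformly for distributions within $O(1/\log n)$ of $q$.

For $\theta\in\mathbb B_n$ and any $y\in\mathbb P_V$, the segment from $\theta$ to $y$ contains a point at distance $\|y^\circ-\theta\|_q$ from $\theta$. By convexity along that segment,

$$
\operatorname{KL}(\theta\|y)\ge(\tfrac12-o(1))\|y^\circ-\theta\|_q^2 .
$$

It therefore suffices to find the minimax risk for the quadratic loss (15).

For the lower bound, apply Proposition 4 with $u_k=\sigma_k^{-2}$ and $Q_k$ proportional to $\sigma_k^{-1/\beta}$. By (11), $\sigma_k^{-2}C_d(Q_k,\gamma\sigma_k^2)=C_d(Q_k,\gamma\sigma_k^{-1/\beta})$. By homogeneity, these terms sum to $C_d(Q,\gamma\sum_k\sigma_k^{-1/\beta})$.

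For the upper bound, estimate the component along $e_k$ by (4) with bandwidth $\sigma_k^{1/\beta}h_n$. Combine the components into a vector with sum one and project it onto $\mathbb B_n$. Apply Proposition 1 with $\Pi_k=e_ke_k^\top$. Since $\sum_kJ(\Pi_k\theta)\le Q$ and $\operatorname{tr}\Pi_k\Sigma(\theta_t)\to\sigma_k^2$ uniformly, the quadratic risk is at most

$$
\Big(QB(K)^2+\gamma\sum_k\sigma_k^{-1/\beta}\|K\|_2^2+o(1)\Big)r_n .
$$

Optimizing over $K$ with Lemma 1 finishes the proof. $\square$

## 5 Related Work

The model and the comparison of online and offline estimation come from Zhao, Lebanon and Zhao (2009). Mazzetto and Upfal (2023) found minimax rates in total variation for drifting discrete distributions, and Mazzetto (2024) gave an adaptive algorithm. In regression, optimal rates from one-sided data are known for local polynomials (Cheng et al., 1997) and recursive filters (Khasminskii and Liptser, 2002). Adaptive online rates appear in Baby and Wang (2019) and Liautaud et al. (2025). Where this literature optimizes constants, it does so within a restricted family, such as linear estimators at a boundary point (Cheng et al., 1997) or constant-gain Kalman filters (Goldentayer and Liptser, 2002).

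The constant $C_\infty$ is due to Pinsker (1980). It has been extended to heteroscedastic and non-Gaussian regression (Efromovich and Pinsker, 1996; Efromovich, 1996), and we include the offline case for comparison.

The closest precedents for the online case are in signal processing. Golubev and Pinsker (1985) determined minimax filtering risks for classes of sequences generated by a linear system. Poor (1980) and Vastola and Poor (1984) developed robust Wiener filtering through least favorable spectra, the latter including causal filters and fixed-lag smoothers. Problem (2) and the duality in Lemma 2 are of this type. No and Weissman (2014) identified the causal minimax risk in Gaussian and Poisson channels with a channel capacity, and Venkat et al. (2013) studied look-ahead for signals with a known law. Inequality (12) is a form of Bode's (1945) sensitivity integral.

In view of these works, we do not claim the solution of the Gaussian filtering problem as new. To our knowledge, the new results are the exact online and look-ahead constants for drifting categorical distributions, the resulting factor $2\beta+2$, and the attainment of the online constant without knowledge of the smoothness, the roughness or the noise level.

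Our lower bound follows the van Trees approach to Pinsker-type results (Gill and Levit, 1995; Belitser and Levit, 1995). The weights in (13) and their regret bound are the standard ones for exp-concave losses (Cesa-Bianchi and Lugosi, 2006).

## 6 Discussion

For smooth drifts, giving up future documents is asymptotically equivalent to dividing the sample size by $2\beta+2$. Not knowing the smoothness costs nothing further to first order. A delay comparable to the optimal bandwidth recovers part of the loss, and a delay of larger order is needed to recover all of it.

These statements are asymptotic and concern the worst-case integrated error of unigram models. The estimator (13) averages $n^2$ candidates and was not designed for speed. A closed form for $C_d$ with $0<d<\infty$, and the corresponding result for local logistic regression, are left open.
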